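# Graph Trend Filtering Beyond the Convex Regime: Sharp Oracle Inequalities for All Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies graph trend filtering of vector-valued signals with non-convex penalties. The oracle inequality of Varma, Lee, Kovačević and Chi for its stationary points prescribes the regularization level and assumes a curvature bound under which the objective is strongly convex. We prove an oracle inequality with leading constant one that needs neither restriction. It holds for all stationary points, on every graph and for every order of differences. The penalty only has to keep its slope up to a scale set by the noise, however large the regularization level is. We show that the noise term is asymptotically exact. For first differences, we show that the scale is optimal up to a constant on every connected graph of bounded degree and on stars. Consequences include the rate $n^{-2/3}$ for signals of bounded variation on all connected graphs, and conditions under which the oracle estimator is the only stationary point of a non-convex objective.

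## I. Introduction

Many signals on networks vary little within regions and change abruptly between them. Graph trend filtering (GTF) [2] recovers such signals from noise by penalizing the $\ell_1$ norm of their graph differences. This penalty also shrinks the large differences that one wants to keep. Penalties that level off, such as SCAD [3], MCP [4] and the capped $\ell_1$ penalty [5], reduce this bias. The price is a non-convex problem, in which an algorithm may stop at any stationary point.

Varma et al. [1] introduced vector-valued GTF with such penalties. Their main theorem is an oracle inequality for stationary points under the condition $\mu\|D\|^2<1$, where $D$ is the difference operator and $\mu$ measures the concavity of the penalty. This condition makes the whole objective strongly convex, so its only stationary point is the global minimizer. The condition fails for the SCAD and MCP parameters used in the experiments of [1] as soon as one node has two neighbors. The theorem also fixes a regularization level that is polynomially too large on graphs such as the path.

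In this work, we show that curvature is not the relevant quantity. What matters is the slope of the penalty on differences no larger than a multiple of an explicit noise scale $a_0$. Our contributions are the following.

- We prove an oracle inequality for all stationary points, with no restriction on the concavity or the regularization level (Theorem 1). Sufficiently large jumps contribute no bias term. In the regime of [1], it reduces the factor $d\log(dr/\delta)$ to $d+\log r$, for $d$ channels, $r$ differences and confidence $1-\delta$.
- We derive the log-free rate $n^{-2/3}$ on every connected graph, where [1] gives $n^{-1/2}$ on the path (Corollary 2). We also prove exact support recovery by every stationary point (Corollary 3).
- We prove matching lower bounds for the noise term, the scale $a_0$ and the bias terms (Theorem 2).

Section II reviews related work and Section III sets up the problem. Sections IV and V state the upper and lower bounds, and Section VI concludes. Proofs are in the Appendix.

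For a matrix $A$, we write $A_\ell$ for its $\ell$-th row, $A_T$ for the rows indexed by $T$, and $\|A\|_{2,1}=\sum_\ell\|A_\ell\|_2$. The spectral norm is $\|A\|$ and the pseudo-inverse is $A^\dagger$. Inner products and distances between matrices are Frobenius. We set $[r]=\{1,\dots,r\}$, and $C$ denotes an absolute constant that may change from line to line.

| Symbol | Description |
|---|---|
| $D$, $\nu$ | $r\times n$ difference operator and its largest row norm |
| $\lambda$, $b$ | slope of the penalty at zero and the point beyond which it is flat |
| $a_0$, $\lambda_{\rm eff}$ | noise scale and effective slope |
| $\psi_L$ | noise radius when the rows in $L$ are not penalized |

*Table I: Main notation.*

## II. Related Work and Connections

For convex total variation denoising, oracle inequalities based on compatibility factors were developed in [6], [7]. Sharper bias terms are known on paths [7], [8] and for rectangular partitions of planar grids [9]. Theorem 2(d) shows that the refinement on paths cannot extend to all the stationary points considered here. The rate $n^{-2/3}$ on connected graphs is due to Madrid Padilla et al. [10] in the scalar convex case, and we use their depth-first ordering.

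Our noise term is a distance to a scaled subdifferential, as in Oymak and Hassibi [11]. The group tuning level $\sqrt d+\sqrt{2\log r}$, and the use of a median to free it from the confidence level, appear for convex penalties in Bellec and Tsybakov [12].

Guarantees for all stationary points of sparse estimators were established by Loh and Wainwright [13], [14]. They require the restricted curvature of the loss to dominate the concavity of the penalty. Feng and Zhang [15] measure concavity relative to a target vector and show that strong coefficients cause no bias. Our Lemma 3 is in the same spirit. Elsener and van de Geer [16] treat non-convex losses with norm penalties. For fusion penalties, Ma and Huang [17] show that the oracle estimator is one of the local minimizers, and Fan and Guan [18] analyze approximate minimizers of an $\ell_0$ objective. To our knowledge, [1] is the only earlier oracle inequality for stationary points of GTF with non-convex penalties on general graphs.

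The new ingredient here is Lemma 2, which shows that a penalty still controls the noise after its large terms are discarded. Its proof adapts three classical devices: the Gaussian shift behind the dual Sudakov inequality [19], weighted union bounds [20], and the comparison of the maximum of a log-concave function with its integrals (see, e.g., [21]). One of our lower bounds controls a fitted value by averages over connected sets, an idea developed for convex total variation in [22].

## III. Vector-Valued GTF with Non-convex Penalties

### A. Model

Let $G$ be a graph with $n$ nodes, at least two edges, maximum degree $d_{\max}$ and oriented incidence matrix $\Delta^{(1)}$. Following [2], set $\Delta^{(k+1)}=\Delta^{(1)\top}\Delta^{(k)}$ for odd $k$ and $\Delta^{(k+1)}=\Delta^{(1)}\Delta^{(k)}$ for even $k\ge2$. Fix $k\ge0$, and write $D=\Delta^{(k+1)}\in\mathbb R^{r\times n}$ and $\nu=\max_\ell\|D_\ell\|_2\le\|D\|$.

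We observe $Y=B^\star+E\in\mathbb R^{n\times d}$, where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The vector-GTF objective of [1] is

$$
f(B)=\tfrac12\|Y-B\|_F^2+h(DB),\qquad h(U)=\sum_\ell\rho(\|U_\ell\|_2).
$$

Scalar-GTF is the case $d=1$.

### B. Penalties and Stationary Points

**Assumption 1.** The penalty $\rho$ is continuous on $[0,\infty)$ with $\rho(0)=0$. It is continuously differentiable on $(0,\infty)$ except at finitely many kinks, where $\rho'$ has one-sided limits. Moreover, $0\le\rho'\le\lambda$, where $\lambda=\rho'(0+)>0$.

At a kink, $\rho'(t)$ stands for any value between the two limits. We let $b\in(0,\infty]$ be the smallest number such that $\rho'(t)=0$ for all $t>b$. The main examples are:

- MCP: $\rho'(t)=(\lambda-t/\gamma)_+$, with any $\gamma>0$ and $b=\gamma\lambda$.
- SCAD: $\rho'(t)=\min\{\lambda,(\gamma\lambda-t)_+/(\gamma-1)\}$, with any $\gamma>1$ and $b=\gamma\lambda$.
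- Capped $\ell_1$: $\rho(t)=\lambda\min(t,b)$.

We call $\rho$ *$\mu$-weakly convex* if $\rho(t)+\mu t^2/2$ is convex. The penalties of [1] satisfy Assumption 1 and are weakly convex. The capped $\ell_1$ penalty is not weakly convex for any $\mu$.

A matrix $\widehat B$ is a *stationary point* if

$$
Y-\widehat B=D^\top Z,\qquad \max_\ell\|Z_\ell\|_2\le\lambda, \tag{1}
$$

where $Z_\ell=\rho'(\|u\|_2)\,u/\|u\|_2$ whenever $u=(D\widehat B)_\ell\ne0$. By the usual first-order condition for Lipschitz functions, every local minimizer of $f$ is stationary.

## IV. Theoretical Guarantees

As in [1], let $C_G=\dim\ker D$ be the number of components of $G$, and let $\zeta_k$ be the largest column norm of $D^\dagger$. The compatibility factor is defined by $\kappa_\varnothing=1$ and

$$
\frac{\sqrt{|T|}}{\kappa_T}=\max_{\|H\|_F\le1}\|(DH)_T\|_{2,1}\le\|D\|\sqrt{|T|}. \tag{2}
$$

### A. Error Rates of All Stationary Points

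**Definition 1** (Effective slope). Fix $\eta\in(0,1)$ and set

$$
a_0=\sigma\Big(\|D\|\sqrt d+\nu\sqrt{\log 2r}\Big),\qquad a=\frac{88a_0}{\eta},\qquad \mu_0=\frac{\eta}{4\|D\|^2}.
$$

The effective slope of $\rho$ is

$$
\lambda_{\rm eff}=\inf_{0<t\le a}\{\rho'(t)+\mu_0t\}\in(0,\lambda].
$$

All three examples satisfy $\rho'(t)\ge\lambda(1-t/b)$, so for them

$$
\lambda_{\rm eff}\ge\lambda(1-a/b). \tag{3}
$$

In fact $\lambda_{\rm eff}=\lambda$ for SCAD when $\lambda\ge a$, and for capped $\ell_1$ when $b>a$. A $\mu$-weakly convex penalty satisfies $\rho'(t)\ge(\lambda-\mu t)_+$, and hence

$$
\lambda_{\rm eff}\ge\max\big\{\lambda-\mu a,\ \lambda\min(1,\mu_0/\mu)\big\}. \tag{4}
$$

**Definition 2** (Noise radius). For $L\subseteq[r]$, let $\mathcal K_L=\{D_{L^c}^\top W:\max_\ell\|W_\ell\|_2\le1\}$. For $\theta>0$, set

$$
\psi_L(\theta)=\mathbb E\,\operatorname{dist}(E,\theta\mathcal K_L).
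$$

By the minimax theorem,

$$
\operatorname{dist}(E,\theta\mathcal K_L)=\max_{\|H\|_F\le1}\big\{\langle E,H\rangle-\theta\|(DH)_{L^c}\|_{2,1}\big\}. \tag{5}
$$

This distance is the norm of the convex GTF fit to pure noise, at level $\theta$, when the rows in $L$ are not penalized.

**Theorem 1** (Oracle inequality without a curvature condition). *Let $\rho$ satisfy Assumption 1. Fix $\eta,\delta\in(0,1)$ and $L\subseteq[r]$. With probability at least $1-\delta$, every stationary point $\widehat B$ satisfies*

$$
\begin{aligned}
\|\widehat B-B^\star\|_F^2\le{}&\|B-B^\star\|_F^2+4\lambda\|(DB)_{(T\cup L)^c}\|_{2,1}\\
&+\frac1{1-\eta}\Big(\psi_L(\lambda_{\rm eff})+\frac{2\lambda\sqrt{|T|}}{\kappa_T}+2\sigma\sqrt{\log(4/\delta)}\Big)^2
\end{aligned} \tag{6}
$$

*for all $T\subseteq[r]$ and all $B\in\mathbb R^{n\times d}$ such that*

$$
\|(DB)_\ell\|_2\ge b+\lambda/\mu_0\quad\text{for every }\ell\in L. \tag{7}
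$$

For $L=\varnothing$, condition (7) is empty. Nothing is then assumed about the graph, the signal, $\lambda$ or the concavity of $\rho$. A nonempty $L$ removes large jumps from both bias terms.

### B. Evaluating the Noise Radius

Define the deterministic quantity

$$
\operatorname{df}_L(z)=\min\big\{\|I-XD_{L^c}\|_F^2:\ \text{every column of }X\text{ has norm at most }z\big\}.
$$

It is the value of a convex program. Taking $X=D^\dagger$ shows that $\operatorname{df}_\varnothing(z)\le C_G$ for $z\ge\zeta_k$.

**Proposition 1** (Bounds on $\psi_L$).

*(a) For every graph, $k$, $L$ and $\theta>0$,*

$$
\sqrt{d\operatorname{df}_L\Big(\frac{\theta}{\sigma\sqrt d}\Big)}-1\ \le\ \frac{\psi_L(\theta)}{\sigma}\ \le\ \sqrt{d\operatorname{df}_L\Big(\frac{\theta}{\sigma(\sqrt d+\sqrt{2\log4r})}\Big)}+2 .
$$

*(b) If $k=0$ and $G$ is connected, then $\psi_\varnothing(\theta)^2\le C\sigma^2d\,(1+\sigma^2nd/\theta^2)$.*

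When $d\gg\log r$, the two arguments of $\operatorname{df}_L$ in (a) agree to first order. The corollaries below all take $\eta=1/2$.

### C. Comparison with the Convex Regime

Under $\mu\|D\|^2<1$ and for $\lambda=\sigma\zeta_k\sqrt{2d\log(edr/\delta)}$, Theorem 1 of [1] states that, with probability at least $1-2\delta$,

$$
\begin{aligned}
\|\widehat B-B^\star\|_F^2\le{}&\|B-B^\star\|_F^2+4h((DB)_{T^c})\\
&+\frac{2\sigma^2d}{1-\mu\|D\|^2}\Big[C_G+2\sqrt{2C_G\log\tfrac d\delta}+\frac{8\zeta_k^2|T|}{\kappa_T^2}\log\tfrac{edr}{\delta}\Big].
\end{aligned} \tag{8}
$$

**Corollary 1.** *Suppose that $\lambda_{\rm eff}\ge\lambda_0:=\sigma\zeta_k(\sqrt d+\sqrt{2\log4r})$. With probability at least $1-\delta$, for all stationary points and all $B$ and $T$,*

$$
\|\widehat B-B^\star\|_F^2\le\|B-B^\star\|_F^2+4\lambda\|(DB)_{T^c}\|_{2,1}+C\Big(\sigma^2dC_G+\frac{\lambda^2|T|}{\kappa_T^2}+\sigma^2\log\frac4\delta\Big). \tag{9}
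$$

*If $\rho$ is $\mu$-weakly convex with $\mu\|D\|^2\le1$, the hypothesis holds for $\lambda=8\lambda_0$, and the second term may be replaced by $C\,h((DB)_{T^c})$.*

In the regime of [1], we therefore obtain a bound of the form (8), up to absolute constants in $\lambda$ and in the remainder. It has $d+\log r$ in place of $d\log(edr/\delta)$, and no factor $(1-\mu\|D\|^2)^{-1}$.

The main gain lies outside that regime. By (3), the three standard penalties satisfy the hypothesis once $\lambda\ge2\lambda_0$ and $b\ge352a_0$. The condition of [1] forces $b>\lambda\|D\|^2$. On the path with $k=0$, where $\zeta_0\asymp\sqrt n$, the requirement improves from

$$
b\gtrsim\sigma\sqrt{nd\log n}\qquad\text{to}\qquad b\gtrsim\sigma\sqrt{d+\log n}.
$$

By (4), an arbitrary $\mu$ is also covered on any graph by taking $\lambda=\lambda_0+176\mu a_0$.

*Remark 1.* The term $\sigma^2\log(1/\delta)$, which (8) lacks for $T=\varnothing$, is needed for small $\delta$. Indeed, by (1), the error always contains the projection of $E$ onto $\ker D$. Our proofs do not use (8).

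### D. Error Rates for Connected Graphs

Since $\lambda$ is free in Theorem 1, it can be chosen to balance bias and noise.

**Corollary 2.** *Let $k=0$, let $G$ be connected, and let $\|DB^\star\|_{2,1}\le\sqrt d\,V$ for some $V>0$. Take $\lambda=\sqrt d\,(n\sigma^4/V)^{1/3}$ and suppose that $\lambda_{\rm eff}\ge\lambda/2$. With probability at least $1-\delta$, every stationary point satisfies*

$$
\frac{\|\widehat B-B^\star\|_F^2}{nd}\le C\Big[\Big(\frac{\sigma^2V}{n}\Big)^{2/3}+\frac{\sigma^2(d+\log(4/\delta))}{nd}\Big].
$$

For fixed $V$ and $\sigma$, this rate is minimax on the path for every $d$. The class contains all signals that are constant on $K$ nearly equal blocks and have entries $\pm V/(2K)$. For $K\asymp(nV^2/\sigma^2)^{1/3}$, Assouad's lemma bounds the normalized risk below by a multiple of $\sigma^2K/n$. On the same class, (8) gives only $n^{-1/2}$, up to logarithms.

### E. Support Recovery

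Let $L=\{\ell:(DB^\star)_\ell\neq0\}$, and let $P$ be the orthogonal projection onto $\ker D_{L^c}$. Then $PY$ is the least squares estimator of an oracle that knows $L$. Let $\zeta(L)$ be the largest column norm of $(D_{L^c})^\dagger$.

**Corollary 3.** *Suppose that*

$$
\lambda_{\rm eff}\ge\sigma\zeta(L)\big(\sqrt d+2\sqrt{\log r}\big),\qquad \min_{\ell\in L}\|(DB^\star)_\ell\|_2\ge b+8\lambda\|D\|^2+2a_0 .
$$

*With probability at least $1-3/r$, the matrix $PY$ is the only stationary point of $f$, and the nonzero rows of $DPY$ are exactly those in $L$.*

For $k=0$ and a signal with $K$ connected constant pieces, the risk of $PY$ is $\sigma^2dK$, however many edges separate the pieces.

## V. Lower Bounds

In parts (b) and (c) below, $n\to\infty$, and the graph, $d$ and $\rho$ may depend on $n$.

**Theorem 2** (Sharpness). *Let $\rho$ satisfy Assumption 1.*

*(a) For any graph and any $k$, let $L$ be such that $B^\star$ satisfies (7). With probability at least $1-\delta$, every stationary point satisfies*

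$$
(1+\eta/4)\|\widehat B-B^\star\|_F\ge\psi_L(\lambda)-\sigma\sqrt{2\log(1/\delta)}.
$$

*(b) Let $k=0$, $d_{\max}\le n^{1/17}$, $B^\star=0$ and $b\le\frac{\sigma}{10}\sqrt{d+\log n}$. For any $\lambda$, with probability tending to one, $f$ has a local minimizer with $\|\widehat B-B^\star\|_F^2\ge\sigma^2d\,n^{1/3}$.*

*(c) Let $k=0$, let $G$ be a star, and let $b\le\frac\sigma2\sqrt{nd}$. There is a signal $B^\star$ such that, for any $\lambda$, with probability tending to one, $f$ has a local minimizer with $\|\widehat B-B^\star\|_F^2\ge\|B^\star\|_F^2+\sigma^2nd/2$.*

*(d) Let $k=0$, let $G$ be a path with $n=2p\ge6$ nodes, and let $b\le\lambda/4$. Let $B^\star$ be zero on the first $p$ nodes and equal to a fixed vector of norm $\lambda/2$ on the others. With probability at least $1-256\sigma^2nd/\lambda^2$, some stationary point has $\|\widehat B-B^\star\|_F^2\ge\lambda^2/8$.*

Part (a) identifies the noise term, including its constant. Suppose that $L$ is the support of $DB^\star$, that (7) holds, and that $\lambda_{\rm eff}=\lambda$. If $\eta\to0$ and $\psi_L(\lambda)/\sigma\to\infty$, then Theorems 1 and 2(a) give, uniformly over stationary points,

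$$
\|\widehat B-B^\star\|_F=(1+o_P(1))\,\psi_L(\lambda).
$$

Parts (b) and (c) identify the scale $a_0$. For $k=0$, we have $a_0\asymp\sigma\sqrt{d+\log n}$ on connected graphs of bounded degree, and $a_0\asymp\sigma\sqrt{nd}$ on stars. In both cases, (9) holds for the standard penalties when $b$ is a large multiple of $a_0$ and $\lambda\ge2\lambda_0$. When $b$ is a small multiple of $a_0$, it fails at $B=0$, $T=\varnothing$, for every $\lambda$.

Part (d) concerns the bias. There $\lambda\|DB^\star\|_{2,1}=\lambda^2/2$, and $\lambda^2|T|/\kappa_T^2=2\lambda^2$ when $T$ is the middle edge. Both bias terms in (6) are thus attained in order, even though the two constant pieces are long. The example also shows that the threshold in (7) must be at least of order $\lambda$. Finally, $h(DB^\star)\le\lambda b$, which is much smaller than $\lambda^2$ when $a<b\ll\lambda$. So $h$ cannot in general replace $\lambda\|\cdot\|_{2,1}$ in (6).

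## VI. Conclusions

All stationary points of vector-valued GTF satisfy a sharp oracle inequality far outside the convex regime. It suffices that the penalty keeps its slope up to the noise scale, and this scale is necessary on connected graphs of bounded degree and on stars when $k=0$. The proof of Theorem 1 uses no graph structure, so it applies to any nonzero matrix $D$. We have not optimized the constant $88$. The exact scale on an arbitrary graph of unbounded degree, and for $k\ge1$, remains open.

## References

[1] R. Varma, H. Lee, J. Kovačević and Y. Chi, "Vector-valued graph trend filtering with non-convex penalties," arXiv:1905.12692, 2019.

[2] Y.-X. Wang, J. Sharpnack, A. Smola and R. J. Tibshirani, "Trend filtering on graphs," *JMLR*, 2016.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *JASA*, 2001.

[4] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, 2010.

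[5] Tong Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *JMLR*, 2010.

[6] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising," *COLT*, 2016.

[7] A. Dalalyan, M. Hebiri and J. Lederer, "On the prediction performance of the Lasso," *Bernoulli*, 2017.

[8] F. Ortelli and S. van de Geer, "Prediction bounds for higher order total variation regularized least squares," *Ann. Statist.*, 2021.

[9] Teng Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising," arXiv:2611.40270, 2026.

[10] O. H. Madrid Padilla, J. Sharpnack, J. Scott and R. J. Tibshirani, "The DFS fused lasso: Linear-time denoising over general graphs," *JMLR*, 2018.

[11] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, 2016.

[12] P. Bellec and A. Tsybakov, "Bounds on the prediction error of penalized least squares estimators with convex penalty," arXiv:1609.06675, 2016.

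[13] P.-L. Loh and M. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *JMLR*, 2015.

[14] P.-L. Loh and M. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, 2017.

[15] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," *Ann. Statist.*, 2019.

[16] A. Elsener and S. van de Geer, "Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators," arXiv:1802.09733, 2018.

[17] S. Ma and J. Huang, "A concave pairwise fusion approach to subgroup analysis," *JASA*, 2017.

[18] Z. Fan and L. Guan, "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Ann. Statist.*, 2018.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[20] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, 2001.

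[21] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, 2011.

[22] S. Chatterjee and D. Ghoshal, "Pointwise minmax representations for total variation denoising on graphs," arXiv:2611.25287, 2026.

[23] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[24] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces 9*, Birkhäuser, 1994.

## Appendix

We use Gaussian concentration [23]. If $F$ is a 1-Lipschitz function of $E$, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{\sigma^2t^2/2}$ for all real $t$. Hence $\operatorname{Var}F\le\sigma^2$, and each one-sided deviation of size $\sigma x$ has probability at most $e^{-x^2/2}$. In particular,

$$
\mathbb P(F\le c)\ge q\quad\Longrightarrow\quad\mathbb EF\le c+\sigma\sqrt{2\log(1/q)}. \tag{10}
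$$

For $g\sim\mathcal N(0,I_d)$ and $x\ge0$, it also gives

$$
\mathbb P\big(\|g\|_2>\sqrt d+x\big)\le e^{-x^2/2},\qquad \mathbb P\big(\|g\|_2<\sqrt{d-1}-x\big)\le e^{-x^2/2}. \tag{11}
$$

### A. Proof of Theorem 1

The rows on which $D\widehat B$ is large may be unpenalized, and the noise decides which rows these are. Lemma 1 bounds the cost of dropping a fixed set of rows, independently of the slope. Lemma 2 makes the bound uniform over the sets that can arise. Lemma 3 is deterministic.

**Lemma 1.** *Let $\mathcal V\subseteq\mathcal H$ be subspaces of $\mathbb R^{n\times d}$ whose dimensions differ by $s$, and let $N$ be any seminorm. Then*

$$
\mathbb E\max_{H\in\mathcal H,\,\|H\|_F\le1}\{\langle E,H\rangle-N(H)\}\le\mathbb E\max_{H\in\mathcal V,\,\|H\|_F\le1}\{\langle E,H\rangle-N(H)\}+\sigma\sqrt{8s\log2}.
$$

*Proof.* We may assume $\sigma=1$ and $s\ge1$. Let $\Omega$ be the unit ball of $\mathcal H\cap\mathcal V^\perp$. For $x\in\Omega$, set

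$$
\phi(x)=\max\{\langle E,H\rangle-N(H):H\in x+\mathcal V,\ \|H\|_F\le1\},\qquad\bar\phi(x)=\mathbb E\phi(x).
$$

The function $\phi$ is concave in $x$ and 1-Lipschitz in $E$. Since $E$ and $-E$ have the same law, $\bar\phi$ is even. It is also concave, so $\bar\phi\le\bar\phi(0)$. Let $M=\max_\Omega\phi=\phi(x^*)$. We must bound $\mathbb EM-\bar\phi(0)$.

Fix $\beta>0$. The set $(\Omega+x^*)/2$ lies in $\Omega$, and $2\phi((x+x^*)/2)\ge\phi(x)+M$. A change of variables gives

$$
\int_\Omega e^{2\beta\phi}\ge2^{-s}e^{\beta M}\int_\Omega e^{\beta\phi}. \tag{12}
$$

By Jensen's inequality and concentration,

$$
\mathbb E\log\int e^{2\beta\phi}\le2\beta^2+\log\int e^{2\beta\bar\phi}\le2\beta^2+\beta\bar\phi(0)+\log\int e^{\beta\bar\phi}.
$$

Let $w$ be the probability density on $\Omega$ proportional to $e^{\beta\bar\phi}$. Jensen's inequality also gives

$$
\log\int e^{\beta\phi}\ge\log\int e^{\beta\bar\phi}+\beta\int(\phi-\bar\phi)\,w,
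$$

and the last term has mean zero. Taking logarithms and expectations in (12) therefore yields

$$
\beta\,\mathbb EM\le s\log2+2\beta^2+\beta\bar\phi(0).
$$

Choose $\beta^2=(s\log2)/2$. ∎

Now fix $J\subseteq[r]$, a subspace $\mathcal H\subseteq\mathbb R^{n\times d}$, and $\theta,\alpha>0$. For $S\subseteq J$, define

$$
F_S=\max_{H\in\mathcal H,\,\|H\|_F\le1}\big\{\langle E,H\rangle-\theta\|(DH)_{J\setminus S}\|_{2,1}\big\}\ge0.
$$

Also set

$$
S_t(H)=\{\ell\in J:\|(DH)_\ell\|_2>t\},\qquad N_\alpha(H)=\|(DH)_{J\setminus S_\alpha(H)}\|_{2,1}.
$$

Thus $N_\alpha$ counts only the differences of norm at most $\alpha$.

**Lemma 2.** *With probability at least $1-\delta$, for all $H\in\mathcal H$,*

$$
\langle E,H\rangle\le\theta N_\alpha(H)+\Big(\mathbb EF_\varnothing+2\sigma\sqrt{\log(4/\delta)}\Big)\|H\|_F+\frac{11a_0}{\alpha}\|H\|_F^2 .
$$

*Proof.* The subspace $\{H\in\mathcal H:(DH)_S=0\}$ has codimension at most $d|S|$ in $\mathcal H$. On it, the objectives defining $F_S$ and $F_\varnothing$ agree. Lemma 1 gives

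$$
\mathbb EF_S\le\mathbb EF_\varnothing+\sigma\sqrt{8d|S|\log2}. \tag{13}
$$

Let $\xi_S=(F_S-\mathbb EF_S)_+/\sigma$. Since $\mathbb P(\xi_S>x)\le e^{-x^2/2}$, we have $\mathbb Ee^{\xi_S^2/4}\le2$.

Let $\Gamma\in\mathbb R^{n\times d}$ be an auxiliary standard Gaussian matrix, and set $\omega=\nu(\sqrt d+\sqrt{2\log2r})$. Let $\pi$ be the law of the random set $S_{3\omega}(\Gamma)$. By Markov's inequality, with probability at least $1-\delta$ over $E$,

$$
\sum_{S\subseteq J}\pi(S)\,e^{\xi_S^2/4}\le2/\delta. \tag{14}
$$

Fix $E$ satisfying (14), and let $H\in\mathcal H$ be arbitrary.

The set $\mathcal A=\{A:\max_\ell\|(DA)_\ell\|_2\le\omega\}$ is symmetric, and $\mathbb P(\Gamma\in\mathcal A)\ge1/2$ by (11). For $U=4\omega H/\alpha$, shifting the Gaussian density gives

$$
\mathbb P(\Gamma\in U+\mathcal A)=e^{-\|U\|_F^2/2}\,\mathbb E\big[\cosh\langle U,\Gamma\rangle\,\mathbf 1_{\Gamma\in\mathcal A}\big]\ge\tfrac12e^{-8\omega^2\|H\|_F^2/\alpha^2}.
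$$

If $\Gamma\in U+\mathcal A$, the triangle inequality shows that $S=S_{3\omega}(\Gamma)$ satisfies

$$
S_\alpha(H)\subseteq S\subseteq S_{\alpha/2}(H). \tag{15}
$$

The sets satisfying (15) therefore have total $\pi$-mass at least $\frac12e^{-8\omega^2\|H\|_F^2/\alpha^2}$. By (14), one of them has

$$
\xi_S\le2\sqrt{\log(4/\delta)}+\sqrt{32}\,\omega\|H\|_F/\alpha .
$$

The second inclusion in (15) gives $|S|\le4\|D\|^2\|H\|_F^2/\alpha^2$. With (13), this yields

$$
F_S\le\mathbb EF_\varnothing+2\sigma\sqrt{\log(4/\delta)}+\sigma\Big(\sqrt{32d\log2}\,\|D\|+\sqrt{32}\,\omega\Big)\frac{\|H\|_F}{\alpha}.
$$

Since $\nu\le\|D\|$, the expression in parentheses is at most $10.4\|D\|\sqrt d+8\nu\sqrt{\log2r}\le11a_0/\sigma$. Finally, homogeneity and the first inclusion in (15) give

$$
\langle E,H\rangle\le\theta\|(DH)_{J\setminus S}\|_{2,1}+F_S\|H\|_F\le\theta N_\alpha(H)+F_S\|H\|_F.\qquad∎
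$$

In all applications of Lemma 2 we take $J=L^c$, $\theta=\lambda_{\rm eff}$ and $\alpha=a/2$. Then $11a_0/\alpha=\eta/4$.

**Lemma 3.** *Let $\widehat B$ be stationary with $Z$ as in (1), let $B$ satisfy (7), and put $H=\widehat B-B$. Then*

$$
\|Z_\ell\|_2\le\mu_0\|(DH)_\ell\|_2\quad\text{for }\ell\in L, \tag{16}
$$

*and, for every $T\subseteq[r]$,*

$$
\theta N_\alpha(H)-\langle Z,DH\rangle\le2\lambda\|(DB)_{(T\cup L)^c}\|_{2,1}+2\lambda\|(DH)_T\|_{2,1}+\frac\eta4\|H\|_F^2. \tag{17}
$$

*Proof.* Fix $\ell$, and write $u=(D\widehat B)_\ell$, $v=(DB)_\ell$, $x=u-v$ and $z=Z_\ell$. Here $|\cdot|$ denotes the Euclidean norm.

Let $\ell\in L$. If $z\ne0$, then $|u|\le b$, so (7) gives $\mu_0|x|\ge\lambda\ge|z|$. This proves (16). The row contributes at most $\mu_0|x|^2$ to the left side of (17).

A row $\ell\notin L$ contributes $c=\theta|x|\mathbf 1_{|x|\le\alpha}-\langle z,x\rangle$. Always $c\le2\lambda|x|$, which we use for $\ell\in T$. For the remaining rows we show that $c\le2\lambda|v|+\mu_0|x|^2$.

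- If $|x|\le|v|$, this follows from $c\le2\lambda|x|$.
- If $|x|>\alpha$, then $c=\langle z,v\rangle-\langle z,u\rangle\le\lambda|v|$, because $\langle z,u\rangle\ge0$.
- If $|v|<|x|\le\alpha$, then $0<|x|-|v|\le|u|\le|x|+|v|\le a$. Hence $z=wu/|u|$ with $0\le w\le\lambda$ and $\theta-w\le\mu_0|u|$. It follows that

$$
c\le\theta|x|+w|v|-w|u|\le(\theta+w)|v|+(\theta-w)(|x|-|v|)\le2\lambda|v|+\mu_0(|x|^2-|v|^2).
$$

Sum over the rows and use $\mu_0\|DH\|_F^2\le\frac\eta4\|H\|_F^2$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2 with $\mathcal H=\mathbb R^{n\times d}$. By (5), $\mathbb EF_\varnothing=\psi_L(\lambda_{\rm eff})$. Let $H=\widehat B-B$. Equation (1) gives $\widehat B-B^\star=E-D^\top Z$, so

$$
\|\widehat B-B^\star\|_F^2+\|H\|_F^2-\|B-B^\star\|_F^2=2\langle\widehat B-B^\star,H\rangle=2\langle E,H\rangle-2\langle Z,DH\rangle .
$$

Let $R$ be the expression that is squared in (6). Apply Lemma 2, (17) and (2). The terms $\theta N_\alpha(H)$ cancel, leaving

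$$
\|\widehat B-B^\star\|_F^2\le\|B-B^\star\|_F^2+4\lambda\|(DB)_{(T\cup L)^c}\|_{2,1}+2R\|H\|_F-(1-\eta)\|H\|_F^2 .
$$

The last two terms sum to at most $R^2/(1-\eta)$. ∎

### B. Proof of Proposition 1

*(a)* Write $F=\operatorname{dist}(E,\theta\mathcal K_L)$ and $J=L^c$.

For the upper bound, let $X$ attain the minimum in $\operatorname{df}_L$ at the stated argument. By (11), all rows of $X^\top E$ have norm at most $\theta$ with probability at least $3/4$. In that case $F\le\|(I-XD_J)^\top E\|_F$. The median of a convex function of a Gaussian vector does not exceed its mean [24]. So the last norm is at most $\sigma\sqrt d\,\|I-XD_J\|_F$ with probability at least $1/2$. Apply (10) with $q=1/4$.

For the lower bound, write the projection of $E$ onto $\theta\mathcal K_L$ as $D_J^\top W$, where $W$ is the minimum-norm choice with all row norms at most $\theta$. Set $X=\mathbb E[EW^\top]/(\sigma^2d)$. The rows $E_i/(\sigma\sqrt d)$ are orthonormal in $L^2(\mathbb P;\mathbb R^d)$. By Bessel's inequality, column $\ell$ of $X$ has squared norm at most

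$$
\mathbb E\|W_\ell\|_2^2/(\sigma^2d)\le\theta^2/(\sigma^2d).
$$

The residual $Q=E-D_J^\top W$ satisfies $\mathbb E[EQ^\top]/(\sigma^2d)=I-XD_J$. Bessel's inequality for its rows gives

$$
\sigma^2d\,\|I-XD_J\|_F^2\le\mathbb EF^2\le\psi_L(\theta)^2+\sigma^2 .
$$

*(b)* Number the nodes in the order of their first visit in a depth-first tour of a spanning tree, as in [10]. The tour uses each edge at most twice, so

$$
\sum_{i<n}\|H_{i+1}-H_i\|_2\le2\|DH\|_{2,1}.
$$

Split $[n]$ recursively into two intervals whose sizes differ by at most one. To each split $I=I_1\cup I_2$, attach the Haar vector

$$
\varphi_I=\sqrt{|I_1||I_2|/|I|}\,\big(\mathbf 1_{I_1}/|I_1|-\mathbf 1_{I_2}/|I_2|\big).
$$

Together with the normalized constant vector, these form an orthonormal basis. At depth $j\ge0$, at most $2^j$ disjoint intervals are split, each of length at most $2n2^{-j}$. The norm $\|\varphi_I^\top H\|_2$ is at most $\frac12\sqrt{|I|}$ times the variation of $H$ along $I$. Hence

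$$
\sum_{I\text{ at depth }j}\|\varphi_I^\top H\|_2\le\sqrt{2n2^{-j}}\,\|DH\|_{2,1}.
$$

Fix an integer $q\ge0$ and define $E'$ through its Haar coefficients. At depth $q+i$, $i\ge0$, they are those of $E$ projected onto the ball of radius $\sigma(\sqrt d+2\sqrt i)$ in $\mathbb R^d$. All other coefficients are zero. Summing the last display over $i$ gives

$$
\langle E',H\rangle\le C_1\sigma\sqrt{nd2^{-q}}\,\|DH\|_{2,1}\quad\text{for all }H,
$$

with an absolute constant $C_1$. Choose the smallest $q$ for which this factor is at most $\theta$. Then $2^q\le1+2C_1^2\sigma^2nd/\theta^2$, and (5) gives $\operatorname{dist}(E,\theta\mathcal K_\varnothing)\le\|E-E'\|_F$.

Integrating (11) gives $\mathbb E(\|g\|_2-\sqrt d-2\sqrt i)_+^2\le2e^{-2i}$. Therefore

$$
\psi_\varnothing(\theta)^2\le\mathbb E\|E-E'\|_F^2\le\sigma^2\Big(d2^q+\sum_{i\ge0}2^{q+i+1}e^{-2i}\Big)\le\sigma^2(d+3)2^q.\qquad∎
$$

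### C. Proofs of the Corollaries

*Corollary 1.* Proposition 1(a) gives $\psi_\varnothing(\lambda_{\rm eff})\le\sigma(\sqrt{dC_G}+2)$. Theorem 1 with $L=\varnothing$ then yields (9).

Suppose that $\mu\|D\|^2\le1$. Then (4) gives $\lambda_{\rm eff}\ge\lambda/8$. Integrating $\rho'(t)\ge(\lambda-\mu t)_+$ gives

$$
\rho(t)\ge\tfrac12\min\{\lambda t,\lambda^2\|D\|^2\}.
$$

Apply (9) to $T\cup T'$, where $T'=\{\ell\notin T:\|(DB)_\ell\|_2>\lambda\|D\|^2\}$. By (2),

$$
|T\cup T'|/\kappa_{T\cup T'}^2\le2|T|/\kappa_T^2+2\|D\|^2|T'|.
$$

Each row outside $T$ thus costs at most $C\rho(\|(DB)_\ell\|_2)$. ∎

*Corollary 2.* Take $B=B^\star$ and $T=L=\varnothing$ in Theorem 1, and use Proposition 1(b). Both $\lambda\sqrt d\,V$ and $\sigma^4nd^2/\lambda^2$ equal $d(n\sigma^4V^2)^{1/3}$. ∎

*Corollary 3.* Let $J=L^c$, $\theta=\lambda_{\rm eff}$ and $W=(D_J^\dagger)^\top E$, so that $(I-P)E=D_J^\top W$. By (11) and Lemma 2, each of the following events has probability at least $1-1/r$.

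1. All rows of $W$ have norm at most $\theta$.
2. All rows of $DPE$ have norm at most $\sigma\nu(\sqrt d+2\sqrt{\log r})\le2a_0$.
3. The conclusion of Lemma 2 holds for $\mathcal H=\{H:PH=0\}$ and $\delta=1/r$.

For this $\mathcal H$, the first event implies $F_\varnothing=0$. Since $r\ge2$, (10) gives $\mathbb EF_\varnothing\le\sigma\sqrt{2\log2}$.

Work on all three events. The matrix $PY=B^\star+PE$ satisfies (7), and $D_JPY=0$. So its nonzero differences are exactly those in $L$. It is stationary, with $Z_J=W$ and $Z_L=0$.

Let $\widehat B$ be any stationary point, with its own $Z$, and set $H=\widehat B-PY=(I-P)E-D^\top Z$. By (17) with $B=PY$ and $T=\varnothing$,

$$
\|H\|_F^2\le\langle E,(I-P)H\rangle-\theta N_\alpha(H)+\tfrac18\|H\|_F^2. \tag{18}
$$

The matrix $(I-P)H$ lies in $\mathcal H$, has the same differences on $J$ as $H$, and has no larger norm. Applying the third event to it gives

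$$
\|H\|_F\le\tfrac43\sigma\big(\sqrt{2\log2}+2\sqrt{\log4r}\big)\le6\sigma\sqrt{\log2r}.
$$

Every row of $DH$ therefore has norm at most $6a_0\le\alpha$, so $N_\alpha(H)=\|D_JH\|_{2,1}$. By the first event,

$$
\langle E,(I-P)H\rangle=\langle W,D_JH\rangle\le\theta N_\alpha(H).
$$

Now (18) forces $H=0$. ∎

### D. Proof of Theorem 2

*(a)* Let $H=\widehat B-B^\star$. By (16), $\|D_L^\top Z_L\|_F\le\mu_0\|D\|^2\|H\|_F=\frac\eta4\|H\|_F$. By (1), $H+D_L^\top Z_L=E-D_{L^c}^\top Z_{L^c}$. Hence

$$
(1+\eta/4)\|H\|_F\ge\operatorname{dist}(E,\lambda\mathcal K_L),
$$

and Gaussian concentration finishes the proof.

For (b) and (c), observe that $Y$ is itself a local minimizer if all rows of $DY$ have norm greater than $b$. The penalty is then constant near $Y$.

*(b)* First let $d\ge24\log n$. By (11) and $r\le n^2$, with probability at least $1-1/n$, every row of $DY$ has norm at least

$$
\sqrt2\,\sigma\big(\sqrt{d-1}-\sqrt{6\log n}\big)\ge\sigma\sqrt d/2>b.
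$$

So $Y$ is a local minimizer, with squared error $(1+o_P(1))\sigma^2nd$.

Now let $d<24\log n$. Then $b\le M:=\frac\sigma2\sqrt{\log n}$. Let $y$ be the first column of $Y$. Call a node $i$ *high* if $y_i>2M$. Call it *quiet* if $y$ has average at most $M$ on every connected set that avoids $i$ and contains a neighbor of $i$. For each $i$, these two events are independent.

A connected set of size $s$ is traced by a walk of length $2(s-1)$ from any of its nodes. So at most $d_{\max}^{2s}$ sets of size $s$ enter the definition of a quiet node, and

$$
\mathbb P(i\text{ is not quiet})\le\sum_{s\ge1}d_{\max}^{2s}e^{-sM^2/(2\sigma^2)}=\sum_{s\ge1}\big(d_{\max}^2n^{-1/8}\big)^s=o(1).
$$

The number of high nodes is binomial with mean $m_n\sim\sqrt{n/(2\pi\log n)}$. The expected number of high nodes that are not quiet is $o(m_n)$. Thus, with probability tending to one, the set $A$ of nodes that are both high and quiet has at least $m_n/2$ elements. No two of them are adjacent.

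Set $\widehat B=Y$ on $A$. On the other nodes, let $\widehat B$ be a global minimizer of the GTF objective of the induced graph $G-A$. Let $\hat y$ be the first column of $\widehat B$.

Take $i\in A$ and a neighbor $j$ of $i$. Let $Q$ be the connected component of $j$ in $\{l\notin A:\hat y_l\ge\hat y_j\}$. Lowering $\hat y$ on $Q$ by a small constant does not increase the penalty on $G-A$. Optimality therefore gives $\sum_{l\in Q}(y_l-\hat y_l)\ge0$. Since $i$ is quiet,

$$
\hat y_j\le\frac1{|Q|}\sum_{l\in Q}\hat y_l\le\frac1{|Q|}\sum_{l\in Q}y_l\le M.
$$

Every edge that meets $A$ thus has a difference of norm greater than $M\ge b$, and its penalty is locally constant. The remaining terms of $f$ are minimized at $\widehat B$, so $\widehat B$ is a local minimizer. For large $n$,

$$
\|\widehat B\|_F^2\ge4M^2|A|\ge\tfrac12\sigma^2m_n\log n\ge\sigma^2d\,n^{1/3}.
$$

*(c)* Let $t=\sigma(\sqrt d+2\sqrt{\log n})$. Let $B^\star$ vanish on the leaves and have norm $b+2t$ at the center. Then $\|B^\star\|_F^2\le(\frac14+o(1))\sigma^2nd$. With probability at least $1-1/n$, all rows of $E$ have norm less than $t$. In that case all rows of $DY$ have norm greater than $b$. So $Y$ is a local minimizer, with squared error $(1+o_P(1))\sigma^2nd$.

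*(d)* By Doob's inequality, with the stated probability, all partial sums $\sum_{j\le i}E_j$ have norm at most $\lambda/16$. The sum of the noise over any interval then has norm at most $\lambda/8$.

Let $\widehat B$ equal the average of $Y$ on each of the blocks $\{1,\dots,p-1\}$ and $\{p,\dots,2p\}$. Its jump is misplaced by one node and has norm at least

$$
\frac\lambda2\cdot\frac p{p+1}-\frac\lambda8\Big(\frac1{p-1}+\frac1{p+1}\Big)\ge\frac{9\lambda}{32}>b.
$$

For the edge $(i,i+1)$, set $Z_i=\sum_{j\le i}(\widehat B-Y)_j$. Then $Y-\widehat B=D^\top Z$ and $Z_{p-1}=0$. The signal contributes at most $\lambda/2$ to $\|Z_i\|_2$. The noise contributes an interval sum and a fraction of a block sum, hence at most $\lambda/4$. So $\widehat B$ is stationary. Since it is constant on the second block,

$$
\|\widehat B-B^\star\|_F^2\ge\frac{\lambda^2}4\cdot\frac p{p+1}\ge\frac{\lambda^2}8.\qquad∎
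$$
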